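# The Price of Two Conditional Moments: A Tower Law for Independent Subspace Inference in Linear Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear non-Gaussian model, one mixture of the sources is independent of another as soon as its conditional mean and variance are constant. Recent procedures for the generalized independent noise (GIN) and transformed independent noise (TIN) conditions use this fact to replace general independence tests with a linear operator of low-order moments. We determine how much signal this operator retains. Among models with $m$ sources in which the two mixtures share a source of fixed strength, its smallest response is the reciprocal of a tower of exponentials of height $m/2+O(1)$. The minimax sample size for detecting a violation of its moment restrictions is a tower of the same height, although a general kernel test needs only a bounded sample on the hard instances. With any fixed number of further conditional moments, the height remains linear in $m$. For countably many sources, we find the exact tail condition under which two moments characterize independence. In particular, for source tails $\exp(-y/(\log^* y)^c)$, they do so if and only if $c\le 1/2$.

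## 1 Introduction

Linear non-Gaussian models make causal structure identifiable through independence between linear combinations of observed variables (Shimizu et al., 2006). When some variables are latent, the central object is the subspace

$$\Omega_{\mathbf Z;\mathbf X}=\{w\in\mathbb R^p: w^\top\mathbf X\perp\!\!\!\perp\mathbf Z\}.$$

The GIN condition (Xie et al., 2020) compares it with the null space of the cross-covariance. The TIN condition (Dai et al., 2022) records its codimension.

Li et al. (2026) showed that independence in these models follows from a constant conditional mean and variance. *The Blessing of Linear Non-Gaussian Models* (Anonymous, 2027) turns this criterion into a linear operator $\mathcal L$ with kernel $\Omega_{\mathbf Z;\mathbf X}$, and builds GIN and TIN procedures on it. The same two moments work for every finite number of sources. This is attractive because the number of latent variables is rarely known.

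These guarantees are pointwise. They show that $\mathcal Lw\neq0$ in a dependent direction, but give no lower bound on its size. The statistical value of the reduction therefore depends on a further question:

*How many samples does it cost to replace independence by two conditional moments?*

We show that, in the worst case, every two additional sources cost one more exponentiation. The cause is a cascade of weak confounders, each of which cancels the trace that the previous one leaves in the conditional variance. We make three contributions.

1. We prove matching bounds of tower height $m/2+O(1)$ for the inverse of the smallest response (Theorem 3.1). Conditional moments of any fixed higher order still give height $\Theta(m)$.
2. We give a necessary and sufficient tail condition for the criterion to hold with countably many sources (Theorem 4.1). Conditioning in both directions does not change it (Theorem 4.2).
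3. We show that the corresponding testing problem has tower-type minimax sample complexity (Theorem 5.1). At sample size $n$, a model with $O(\log^*n)$ sources can defeat moment-based GIN and TIN procedures (Corollary 5.2).

## 2 Preliminaries

**Notation.** Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(\ell+1)=e^{\operatorname{tow}(\ell)}$. Let $\log^*x$ be the least $\ell\ge0$ with $\operatorname{tow}(\ell)\ge x$. We write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density and TV for total variation distance. Constants $c,C>0$ may change between lines and never depend on the number of sources.

We study a standardized projection $U=w^\top\mathbf X$ and a standardized coordinate $V$ of $\mathbf Z$.

**Definition 2.1** (Linear pair). A linear pair consists of finite or countable sums $U=\sum_ja_jE_j$ and $V=\sum_jb_jE_j$ with $\sum_ja_j^2=\sum_jb_j^2=1$. The sources $E_j$ are independent and non-Gaussian, with mean zero and variance one.

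**Definition 2.2** (Shared source). The non-Gaussianity of a standardized variable $E$ is

$$\operatorname{ng}(E)=\min_{0\le v\le1}\ \max_{|t|\le1}\big|\mathbb Ee^{itE}-e^{-vt^2/2}\big|,$$

which vanishes only if $E$ is Gaussian. Source $j$ is *$\tau$-shared* if $|a_j|$, $|b_j|$ and $\operatorname{ng}(E_j)$ are all at least $\tau$.

**Definition 2.3** (Flatness and response). A pair $(U,V)$ is *$k$-flat* if $\mathbb E[U^r\mid V]=\mathbb EU^r$ almost surely for $r=1,\dots,k$. Its *response of order $k$* is

$$\Delta_k(U,V)=\sum_{r=1}^k\int_{-1}^1\big|\mathbb E[(U^r-\mathbb EU^r)e^{itV}]\big|\,dt .$$

**The moment operator.** The vector $\mathcal Lw$ of Anonymous (2027) stacks $\Sigma_{\mathbf{ZX}}w$, $\mathbb E[U\Phi(\mathbf Z)]$ and $\mathbb E[\mathbf XU\Phi(\mathbf Z)]$, where $\Phi$ collects centered kernel features of the coordinates of $\mathbf Z$. For Gaussian kernels, the spectral representation and Cauchy–Schwarz give $\Delta_2\le C(1+\|w\|)\|\mathcal Lw\|$. Lower bounds on $\Delta_2$ thus transfer to $\mathcal L$. Our examples with small $\Delta_2$ have small $\|\mathcal Lw\|$ for every bounded kernel.

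The operator rests on the following known result.

**Theorem 2.4** (Li et al., 2026; see also Kagan et al., 1973, Chapter 5). *A 2-flat linear pair with finitely many sources is independent.*

## 3 Quantifying the Signal of the Moment Operator

Fix an even $k\ge2$ and constants $\tau,B>0$. Let $\mathcal A_m$ be the class of linear pairs with at most $m$ sources, at least one $\tau$-shared source, and $\mathbb EU^{2k}\le B$. The smallest signal over this class is

$$\gamma_k(m)=\inf_{\mathcal A_m}\Delta_k(U,V).$$

**Theorem 3.1** (Tower law). *Let $\tau$ be sufficiently small and $B$ sufficiently large in terms of $k$. There is $C=C(k,\tau,B)$ such that, for all $m\ge k$,*

$$\frac mk-C\ \le\ \log^*\frac1{\gamma_k(m)}\ \le\ \frac m2+C. \tag{1}$$

*In particular, $\log^*(1/\gamma_2(m))=m/2+O(1)$. Moreover:*

*(a) The right inequality holds for every $\tau\in(0,1)$. For $k=2$ it needs no assumption beyond finite variances.*

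*(b) The left inequality is witnessed by pairs that converge in TV to a dependent pair as $m\to\infty$. All their sources have smooth positive densities and satisfy $\operatorname{ng}(E_j)\ge\tau$ and $\mathbb P(|E_j|>y)\le Be^{-y/\log(e+y)}$.*

By part (b), the loss of signal does not come from vanishing dependence, sources that approach a Gaussian, or growing moments.

Both bounds concern one equation. Let $\psi_j$ be the log-characteristic function of $b_jE_j$, and let $\beta_j=a_j/b_j$. For a 2-flat pair,

$$\sum_j\beta_j^2\,\psi_j(t)=-At^2/2 \tag{2}$$

near zero, for a constant $A$. We prove that if all weights $\beta_j^2$ exceed $\theta$, an error below $\exp(-\theta^{-C})$ in Equ. (2) rules out a $\tau$-shared source. Exponentially smaller weights can be discarded, so it is enough to find an exponentially wide gap among the weights. The conditional mean lets us remove one source from the gap. Pigeonholing over about $m/2$ successive gaps gives the right inequality.

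For the left inequality, we construct sources with signed Lévy measures

$$\nu_\ell=F_\ell+T_\ell-\frac{\alpha_{\ell+1}}{\alpha_\ell}F_{\ell+1}-\frac{\alpha_{\ell-1}}{\alpha_\ell}T_{\ell-1},\qquad F_0=T_{-1}=0,$$

where $\alpha_\ell=\beta_\ell^2$. The sum $\sum_\ell\alpha_\ell\nu_\ell$ telescopes to zero, and the difficulty is to keep each density positive. We show that a rare jump of size $L$ in $F_\ell$ protects positivity out to a distance exponential in $L$. The tail $T_\ell$ needed beyond that distance is doubly exponentially small, so the next level can absorb it.

## 4 Characterizing Independence with Infinitely Many Sources

We next ask which tail assumptions preserve Theorem 2.4 when the number of sources is infinite. Let $\eta:[0,\infty)\to(0,1]$ be nonincreasing, with $\eta(y)\ge y^{-1/2}$ for large $y$. A linear pair has *tail profile $\eta$* if, for some finite $B$,

$$\sup_j\mathbb P(|E_j|>y)\le Be^{-y\eta(y)}\qquad\text{for all }y\ge0 .$$

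**Theorem 4.1** (Exact tail threshold).

*(a) If $\sum_\ell\eta(\operatorname{tow}(\ell))^2=\infty$, every 2-flat linear pair with profile $\eta$ has $a_jb_j=0$ for all $j$, and hence is independent.*

*(b) If $\sum_\ell\eta(\operatorname{tow}(\ell))^2<\infty$, then for every $k$ there is a dependent $k$-flat linear pair with profile $\eta$ and $\inf_j\operatorname{ng}(E_j)>0$.*

For $\eta(y)=(1+\log^*y)^{-c}$, the criterion holds exactly when $c\le1/2$. It therefore survives slightly beyond exponential tails, but already fails for tails $\exp(-y/\log\log y)$. Where two moments fail, so does every finite number of moments.

A natural repair is to test the conditional moments of $V$ given $U$ as well. At order two, this does not remove the obstruction.

**Theorem 4.2** (Conditioning in both directions). *Under the condition of Theorem 4.1(b), there is a dependent linear pair with profile $\eta$ for which both $(U,V)$ and $(V,U)$ are 2-flat. For small $\tau$ and large $B$, the left inequality in Equ. (1) holds for the response $\Delta_2(U,V)+\Delta_2(V,U)$, with $m/4$ in place of $m/k$.*

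The construction also bears on a classical theorem. Linnik and Zinger proved that if a finite product $\prod_j\phi_j^{\alpha_j}$ of positive powers of characteristic functions is Gaussian, then so is each factor. Mamay allowed countably many factors with exponents bounded away from zero (see Linnik & Ostrovskii, 1977). That restriction cannot be dropped.

**Corollary 4.3.** *There are summable $\alpha_j>0$ and zero-free characteristic functions $\phi_j$ of non-Gaussian laws with summable variances such that $\prod_j\phi_j(t)^{\alpha_j}=e^{-t^2/2}$ for every real $t$.*

## 5 Testing the GIN and TIN Conditions

A procedure that checks moment restrictions is testing flatness. Let $\mathcal N_k$ be the set of all $k$-flat laws with $\mathbb EU^{2k}\le B$. Let $n_k(m)$ be the least sample size at which some test separates $\mathcal N_k$ from $\mathcal A_m$ with both error probabilities at most $1/3$. The test may use the data in any way.

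**Theorem 5.1** (Minimax sample complexity). *Under the conditions of Theorem 3.1,*

$$\frac mk-C\le\log^*n_k(m)\le\frac m2+C .$$

*In particular, $n_2(m)$ is a tower of height $m/2+O(1)$.*

The next statement applies to procedures whose level is only asymptotic and pointwise.

**Corollary 5.2.** *Fix $p\ge1$. There are linear non-Gaussian models $P_n$ for $(\mathbf X,Z)\in\mathbb R^p\times\mathbb R$, with $2p(\log^*n+2)$ sources, in which GIN fails and $\operatorname{TIN}(Z,\mathbf X)=p$. There is also a fixed law $P_\infty$, with all moments finite and $\mathcal L=0$, such that the following hold for $n$ observations from $P_n$.*

*(a) Every test of asymptotic level $\alpha$ at $P_\infty$ has asymptotic power at most $\alpha$.*

*(b) Every estimator that overestimates $\operatorname{rank}(\mathcal L)$ at $P_\infty$ with asymptotic probability at most $\alpha$ returns $0$ with probability at least $1-\alpha-o(1)$.*

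*(c) The Gaussian-kernel HSIC of $(\mathbf X,Z)$ is bounded away from zero for large $n$.*

The calibration proofs of Anonymous (2027, Appendices B and D) use the null hypothesis only through the moment restrictions. Under their regularity conditions, parts (a) and (b) therefore apply to that paper's bootstrap test and rank estimator. By part (c), thresholding the empirical HSIC (Gretton et al., 2005) detects the same dependence with probability tending to one.

## 6 Conclusion

Two conditional moments identify the independent subspace of every finite linear non-Gaussian model, but their worst-case cost is a tower of height half the number of sources. With infinitely many sources, identification itself holds exactly under a tail condition just weaker than exponential decay.

These are worst-case results. The dependence in our examples is a small constant, and the results do not conflict with the pointwise theorems or the simulations of Anonymous (2027). They show that a useful uniform power guarantee needs further assumptions, for example on the tails, the loading ratios or the number of sources. Two questions remain open: the exact height for $k\ge4$, and two-sided flatness at every order.

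## Appendix Overview

- Appendix A proves the right inequality of Theorem 3.1 and Theorem 4.1(a).
- Appendix B constructs the cascade and proves Theorem 4.1(b) and Corollary 4.3.
- Appendix C proves the left inequality of Theorem 3.1, Theorem 4.2, and the testing results.
- Appendix D reviews earlier work and credits the tools used.

## A Proofs of the Detection Results

We use three classical facts about entire or holomorphic functions. Let $\rho\ge1$ and $\kappa,H>0$.

**(F1) Two-constants theorem.** There is $c_\rho\in(0,1)$, depending only on $\rho$, with the following property. If $G$ is entire, $|G|\le e^{-H}$ on the segment $[-i,i]$, and $|G|\le e^{\kappa H}$ on $|z|\le11\rho$, then $|G|\le e^{(\kappa-c_\rho)H}$ on $|z|\le2\rho$.

**(F2) Cartan's estimate** (Levin, 1980, Chapter I, Theorem 11). If $M$ is entire, $M(0)=1$, and $|M|\le e^{\kappa H}$ on $|z|\le11\rho$, then $|M|\ge e^{-7\kappa H}$ on $|z|\le2\rho$ outside discs whose radii sum to at most $\rho/4$. Hence this bound holds on some circle $|z|=\rho'\in[\rho,2\rho]$.

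**(F3) Carathéodory's inequality.** If $K(z)=\sum_{q\ge1}c_qz^q$ is holomorphic and $\operatorname{Re}K\le D$ on $|z|\le\rho$, then $|c_q|\le2D\rho^{-q}$.

### A.1 A stable weighted decomposition theorem

Let $\xi_j=b_jE_j$, where $\sum_jb_j^2\le1$. On $[-1,1]$, the characteristic functions of each $\xi_j$ and of their sum are within $1/2$ of one. Thus $\psi_j(t)=\log\mathbb Ee^{it\xi_j}$ satisfies

$$|\psi_j'(t)|\le2b_j^2|t|,\qquad|\psi_j''(t)|\le6b_j^2. \tag{3}$$

**Proposition A.1.** *For every $\tau\in(0,1)$ there are $R$ and $H_0$ such that the following holds for even integers $H\ge H_0$. Consider finitely many independent standardized $E_j$, weights $w_j\ge0$ with $\sum_jw_jb_j^2\le2$, and $A\in[0,2]$. Suppose that*

*(i) $\varepsilon(t):=\sum_jw_j\psi_j'(t)+At$ satisfies $|\varepsilon(t)|\le e^{-H^2}$ on $[-1,1]$;*

*(ii) $W:=\sum_{j:\,w_j<H^{-1/2}}\xi_j$ satisfies $\mathbb EW^H\le(H/R)^H$.*

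*Then $\operatorname{ng}(E_j)<\tau$ whenever $|b_j|\ge\tau$ and $w_j\ge\tau^2/2$.*

*Proof.* Set $\rho=100\tau^{-6}$, $\kappa=c_\rho/9$, $R=10^4\rho/\kappa$ and $u=H/R$. Write $V=\sum_j\xi_j$. Throughout, $H$ is large in terms of $\tau$.

**Step 1: a Stein inequality.** Define $g(0)=0$ and $g'(x)=x^{-2}(H\sin(x/H))^H$. Then $g$ is odd, bounded and increasing, and

$$g'(x)\le|x|^{H-2},\qquad|g(x)|\le|x|^{H-1},\qquad x^2g'(x)\le H\,xg(x). \tag{4}$$

For $0<x\le x_0=\pi H/2$, the last inequality holds because $g'(x)/x^{H-2}$ decreases. For $x>x_0$, use $x^2g'(x)\le H^H=x_0^2g'(x_0)\le Hx_0g(x_0)$.

The function $g'$ has exponential type one and integral at most $\pi H^{H-1}$. Hence

$$g(x)=\int_{-1}^1\omega(t)\frac{e^{itx}-1}{it}\,dt\qquad\text{with }|\omega|\le H^H.$$

Independence gives

$$\sum_jw_j\mathbb E[\xi_je^{itV}]-iAt\,\mathbb Ee^{itV}=-i\varepsilon(t)\,\mathbb Ee^{itV}.$$

By Equ. (3), $|\varepsilon(t)|\le6|t|$. Together with (i), this gives $\int_{-1}^1|\varepsilon(t)/t|\,dt\le10e^{-H^2/2}$. Integrating the last display against $\omega(t)/(it)$ yields

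$$\sum_jw_j\mathbb E[\xi_jg(V)]\le2\mathbb Eg'(V)+1. \tag{5}$$

Every term on the left is nonnegative, because

$$\mathbb E[\xi_jg(V)]=\mathbb E\big[\xi_j\{g(V)-g(V-\xi_j)\}\big] \tag{6}$$

has a nonnegative integrand.

**Step 2: tail bounds.** Put $Q=\mathbb E[Vg(V)]<\infty$. Splitting at $|V|=u$ and using Equ. (4) gives $\mathbb Eg'(V)\le u^{H-2}+R^2Q/H$. Splitting at $|W|=|V|/2$ and using (ii) gives $\mathbb E[Wg(V)]\le Q/2+(2u)^H$. The summands of $V-W$ have weight at least $H^{-1/2}$, so Equ. (5) implies

$$Q\le\sqrt H\,\big(2u^{H-2}+2R^2Q/H+1\big)+Q/2+(2u)^H.$$

Thus $Q\le8(2u)^H$, and consequently $\sum_j(1+w_j)\mathbb E[\xi_jg(V)]\le(3u)^H$.

Let $\Lambda=100u\le H$. On $[\Lambda/2,\Lambda]$ we have $g'\ge(40u)^H/H^2$, so $g(\Lambda-2)-g(2)\ge2(30u)^H$. By Chebyshev's inequality, $\mathbb P(|V-\xi_j|\le2)\ge3/4$. Restrict Equ. (6) to this event and to $|\xi_j|>\Lambda$, and apply Markov's inequality to $Vg(V)$. We obtain

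$$\sum_j(1+w_j)\,\mathbb E\big[|\xi_j|\mathbf 1\{|\xi_j|>\Lambda\}\big]\le10^{-H},\qquad\mathbb P(|V|>\Lambda-2)\le10^{-H}. \tag{7}$$

**Step 3: truncation.** Let $Y_j$ be $\xi_j\mathbf 1\{|\xi_j|\le\Lambda\}$ minus its mean. Put $S=\sum_jY_j$ and $d_j=\mathbb E|\xi_j-Y_j|$. Then $|Y_j|\le2\Lambda$ and $\operatorname{Var}Y_j\le b_j^2$. By Equ. (7),

$$\sum_j(1+w_j)d_j\le2\cdot10^{-H},\qquad\mathbb P(|S|>\Lambda)\le2\cdot10^{-H}.$$

By Ottaviani's inequality, some partial sum of the $Y_j$ exceeds $2\Lambda$ in modulus with probability at most $\pi_0=3\cdot10^{-H}$. Stop the partial sums each time they have moved by more than $4\Lambda$ since the previous stop. Each such move is at most $6\Lambda$, and each further stop has conditional probability at most $\pi_0$. Hence $\mathbb P(|S|>6\Lambda q)\le\pi_0^q$ for integers $q\ge0$, and

$$\mathbb Ee^{x|S|}\le2e^{6\Lambda x}\qquad(0\le x\le11\rho). \tag{8}$$

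Define $M_j(z)=\mathbb Ee^{zY_j}$, $M=\prod_jM_j$, and

$$f(z)=\sum_jw_j\frac{M_j'(z)}{M_j(z)}-Az,\qquad G=fM.$$

The function $G$ is entire. On $[-1,1]$, replacing $\xi_j$ by $Y_j$ changes the characteristic function by at most $d_j$ and its derivative by at most $(1+2\Lambda)d_j$. It therefore changes $\psi_j'$ by at most $10Hd_j$. By (i), $|G|\le e^{-H}$ on $[-i,i]$.

We also have $|M_j'(z)|\le b_j^2|z|e^{2\Lambda|z|}$, and $M_j\ge1$ on the real line, so $|\prod_{l\ne j}M_l(z)|\le M(\operatorname{Re}z)$. By Equ. (8), both $|G|$ and $|M|$ are at most $88\rho\,e^{88\Lambda\rho}\le e^{\kappa H}$ on $|z|\le11\rho$.

**Step 4: counting zeros.** By (F1) and (F2), there is a circle $|z|=\rho'\in[\rho,2\rho]$ on which $M\neq0$ and $|f|\le e^{-\kappa H}$. Let $n_j$ count the zeros of $M_j$ inside it. The argument principle gives

$$\sum_jw_jn_j=\frac1{2\pi i}\oint f(z)\,dz\le2\rho e^{-\kappa H}<\tau^2/2.$$

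Fix $j$ with $|b_j|\ge\tau$ and $w_j\ge\tau^2/2$. Then $n_j=0$, so $K=\log M_j$ is holomorphic on the disc.

At each of the real points $\pm\rho'$, all the ratios $M_l'/M_l$ have the same sign. Therefore $w_j|K'(\pm\rho')|\le3\rho'$. Convexity on the real line gives $\operatorname{Re}K(z)\le K(\operatorname{Re}z)\le3\rho'^2/w_j$. By (F3), for $|t|\le1/\tau$,

$$\big|K(it)+t^2\operatorname{Var}(Y_j)/2\big|\le\frac{12|t|^3}{w_j\rho}\le0.24\,\tau .$$

It follows that $|\mathbb Ee^{it\xi_j}-e^{-t^2\operatorname{Var}(Y_j)/2}|\le\tau/2+d_j/\tau<\tau$ for these $t$. Rescaling by $b_j$ proves $\operatorname{ng}(E_j)<\tau$. □

### A.2 From conditional moments to weights

**Lemma A.2.** *For a linear pair, let $\beta_j=a_j/b_j$ and $A=\sum_ja_j^2$, with all sums taken over $b_j\ne0$. Then, for $|t|\le1$,*

$$\Big|\sum_j\beta_j\psi_j'(t)\Big|\le3\sqrt{\Delta_2},\qquad\Big|\sum_j\beta_j^2\psi_j'(t)+At\Big|\le4\Delta_2 .$$

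*Proof.* Put $\mu_r(t)=\mathbb E[U^re^{itV}]/\mathbb Ee^{itV}$. Independence gives

$$\mu_1=-i\sum_j\beta_j\psi_j',\qquad\mu_2-\mu_1^2-1=-\sum_j\beta_j^2\psi_j''-A.$$

These identities extend to countable sums by $L^2$ convergence and Equ. (3). The function $\mathbb E[Ue^{itV}]$ is 1-Lipschitz and vanishes at zero, so its modulus is at most $\sqrt{2\Delta_2}$ on $[-1,1]$. Since $|\mathbb Ee^{itV}|\ge1/2$, the first bound follows. Since $|\mu_1|\le2$, we have $\int_{-1}^1|\mu_2-\mu_1^2-1|\le4\Delta_2$. Integrating from $0$ to $t$ gives the second bound. □

Enlarge $H_0$ so that it is even and $3H_0^{-1/4}\le\tau$. Let $H_{\ell+1}$ be the least even integer that is at least $e^{5H_\ell^2}$. Since $20H_{\ell+1}^2\le e^{20H_\ell^2}$, there is an integer $C$ with

$$H_\ell\le\operatorname{tow}(\ell+C)\qquad\text{for all }\ell. \tag{9}$$

*Proof of the right inequality in Theorem 3.1.* As $\Delta_k\ge\Delta_2$, it suffices by Equ. (9) to prove $\Delta_2>1/H_{\lfloor m/2\rfloor+1}$. Suppose otherwise.

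Put $\theta_\ell=3H_\ell^{-1/4}$. For some $\ell\le\lfloor m/2\rfloor$, at most one index has $|\beta_j|\in(\theta_{\ell+1},\theta_\ell]$. If such an index exists and has $|\beta_j|\le\theta_\ell/2$, let $\beta_*$ be its ratio. Otherwise let $\beta_*=0$. Set

$$w_j=\beta_j(\beta_j-\beta_*),$$

and retain the indices with $|\beta_j|>\theta_\ell/2$.

Every retained index has $|\beta_j|\ge2|\beta_*|$. Hence $\beta_j^2/2\le w_j\le3\beta_j^2/2$, and in particular $w_j\ge H_\ell^{-1/2}$. Every discarded index has $|w_j|\le\theta_{\ell+1}$. By Lemma A.2 and Equ. (3), the retained family satisfies

$$|\varepsilon(t)|\le4\Delta_2+3\sqrt{\Delta_2}+2\theta_{\ell+1}\le e^{-H_\ell^2}.$$

Proposition A.1 applies with $H=H_\ell$ and $W=0$. The $\tau$-shared source has $|\beta_j|\ge\tau$, so it is retained with $w_j\ge\tau^2/2$. This contradicts $\operatorname{ng}(E_j)\ge\tau$. □

*Proof of Theorem 4.1(a).* Suppose that some source has $a_jb_j\ne0$. It is $\tau$-shared for some $\tau>0$. Take $R$ and $H_\ell$ for this $\tau$, put $w_j=\beta_j^2$, and define

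$$v_\ell=\sum_{j:\ H_{\ell+1}^{-1/2}\le w_j<H_\ell^{-1/2}}b_j^2,\qquad\eta_\ell=\eta(H_\ell^4).$$

We have $\sum_\ell v_\ell\le1$, whereas $\sum_\ell\eta_\ell^2=\infty$ by Equ. (9). Hence $v_\ell\le\eta_\ell^2/(4R^2)$ for arbitrarily large $\ell$. Fix a large such $\ell$ and put $H=H_\ell$.

Discard the indices with $w_j<H_{\ell+1}^{-1/2}$, which contribute at most $2e^{-5H^2/2}$ to $\varepsilon$. Keep a sufficiently large finite set of the other indices, including the shared source. Since $\Delta_2=0$, condition (i) holds.

To check (ii), split the tail integral at $H^4$. For $2\le q\le H$,

$$\mathbb E|E_j|^q\le Bq!\,\eta_\ell^{-q}+B\int_{H^4}^\infty Hy^{H-1}e^{-\sqrt y}\,dy\le2Bq!\,\eta_\ell^{-q}.$$

Each summand of $W$ is centered and has $R|b_j|/\eta_\ell\le1/2$. The multinomial expansion gives

$$\frac{R^H\mathbb EW^H}{H!}\le\prod_j\Big(1+2B\sum_{q\ge2}(R|b_j|/\eta_\ell)^q\Big)\le\exp(4BR^2v_\ell/\eta_\ell^2)\le e^B,$$

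where the product runs over the summands of $W$. As $e^BH!\le H^H$ for large $H$, condition (ii) holds. Proposition A.1 gives a contradiction. □

## B Construction of the Cascade

For a finite signed measure $\nu$ on $(0,\infty)$, put

$$\|\nu\|_\lambda=\int e^{\lambda x}|\nu|(dx),\qquad\exp\nu=\sum_{n\ge0}\nu^{*n}/n!.$$

The norm is submultiplicative under convolution. If $\varphi_\sigma*\exp\nu$ is positive, normalizing and centering it gives a law with log-characteristic function

$$\psi(t)=-\sigma^2t^2/2+\int(e^{itx}-1-itx)\,\nu(dx). \tag{10}$$

All our measures have $\|\nu\|_1<\infty$. The law is non-Gaussian if $\nu\ne0$, because then $\psi'''\not\equiv0$.

### B.1 Densities that tolerate signed perturbations

Call a positive function $g$ *$(K,\lambda)$-robust* if $g(x-y)\le Ke^{\lambda y}g(x)$ for all real $x$ and all $y\ge0$. For such $g$, we have $|g*\exp D-g|\le K(e^{\|D\|_\lambda}-1)g$. Hence

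$$\|D\|_\lambda\le\frac1{4K}\quad\Longrightarrow\quad\tfrac12g\le g*\exp D\le\tfrac32g. \tag{11}$$

**Lemma B.1.** *(a) Let $\sigma\ge1$ and $T(dx)=e^{-3x}\mathbf 1\{x\ge\sigma\}dx$. Then $\varphi_\sigma*\exp T$ is $(3,3)$-robust, and $\|T\|_{5/2}=2e^{-\sigma/2}$.*

*(b) Let $L$ be sufficiently large, $\sigma\in[L^{-1/2},1]$ and $\lambda\in[2,3]$. Put $P=e^{(\lambda-1)L}$, $N=LP/3$, and*

$$F=\delta_\sigma+e^{-L}\delta_L,\qquad T(dx)=e^{2P-\lambda x}\mathbf 1\{x\ge N\}dx.$$

*Then $\varphi_\sigma*\exp(F+T)$ is $(e^{L^3},\lambda)$-robust, and $\|T\|_{\lambda-\epsilon}\le\exp(-e^L)$ for every $\epsilon\ge L^{-1/2}$.*

*Proof.* The norm bounds follow by integration. In (b), the norm is $\epsilon^{-1}e^{2P-\epsilon N}\le e^{-P}$.

Let $g=\varphi_\sigma*\exp F$, with $F=0$ and $\lambda=3$ in part (a). The density of $T$ times $e^{\lambda x}$ is nondecreasing. Therefore $g*\exp T-g$, a convolution of $T$ with a positive measure, is $(1,\lambda)$-robust. To obtain the constant $K$, it is enough to show

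$$g(x-y)\le(K-1)e^{\lambda y}(g+g*T)(x)\qquad(y\ge0). \tag{12}$$

(a) If $x\le3\sigma^2+\sigma$, then $g(x-y)/g(x)\le\exp(3y+y/\sigma-y^2/(2\sigma^2))\le2e^{3y}$. For larger $x$, use $\varphi_\sigma(z)=e^{9\sigma^2/2-3z}\varphi_\sigma(z-3\sigma^2)$. It gives $g(x-y)\le e^{9\sigma^2/2-3(x-y)}$ and $(g*T)(x)\ge\frac12e^{9\sigma^2/2-3x}$. In both cases Equ. (12) holds with $K=3$.

(b) Suppose first that $x\ge N$. Since $\|F\|_\lambda\le2P$, we have $g(x-y)\le C\sigma^{-1}e^{2P-\lambda(x-y)}$. Also $(g*T)(x)\ge(\varphi_\sigma*T)(x)\ge ce^{2P-\lambda x}$, with absolute constants $c$ and $C$. This proves Equ. (12) for $x\ge N$.

Now let $x\le N$ and $\mu=\exp F$. The identity $z\mu(dz)=(zF)*\mu$ gives

$$\sigma g(x-\sigma)+Le^{-L}g(x-L)=\int z\,\varphi_\sigma(x-z)\,\mu(dz).$$

The range $z\le2N$ contributes at most $2Ng(x)$. For $z>2N$, we have $\varphi_\sigma(x-z)\le\varphi_\sigma(x)\le g(x)$, while $\int z\,\mu(dz)\le2e^2\le N$. The right side is thus at most $3Ng(x)=LPg(x)$. Consequently,

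$$g(x-L)\le e^{\lambda L}g(x),\qquad g(x-\sigma)\le e^{3L}g(x)\qquad(x\le N).$$

For $0\le y'\le\sigma$ we have $\varphi_\sigma(z-y')\le2\varphi_\sigma(z)+2\varphi_\sigma(z-\sigma)$, so $g(x-y')\le4e^{3L}g(x)$. Write $y=nL+n'\sigma+y'$ with integers $n,n'\ge0$ and $n'\le L^{3/2}$. Iterating these three bounds gives

$$g(x-y)\le4e^{3L(L^{3/2}+1)}e^{\lambda y}g(x),$$

which proves Equ. (12) for large $L$. □

### B.2 Proof of Theorem 4.1(b)

We may take $k=2h$ even.

**Parameters.** Choose $L_1$ large in terms of $k$ and $\eta$. Put $\alpha_0=1$, $\sigma_0=4L_1^4$ and $\lambda_\ell=2+2^{-\ell}$. For $\ell\ge1$, put

$$L_{\ell+1}=e^{L_\ell/4},\qquad\sigma_\ell=\eta(L_\ell),\qquad\alpha_\ell=e^{-3L_\ell}\alpha_{\ell-1}.$$

By induction $L_\ell\ge8\operatorname{tow}(\ell)$, so $\sum_\ell\sigma_\ell^2<\infty$.

Let $F_0=0$, and take $T_0$ from Lemma B.1(a) with $\sigma=\sigma_0$. For $\ell\ge1$, take $F_\ell$ and $T_\ell$ from Lemma B.1(b) with parameters $(L_\ell,\sigma_\ell,\lambda_\ell)$. Since $\lambda_\ell-\lambda_{\ell+1}\ge L_\ell^{-1/2}$, the lemma gives

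$$\|F_\ell\|_3\le2e^{2L_\ell},\qquad\|T_{\ell-1}\|_{\lambda_\ell}\le e^{-L_\ell^4}\qquad(\ell\ge1). \tag{13}$$

**Sources.** Inverting a Vandermonde matrix gives $Q_1,\dots,Q_h\in\operatorname{span}\{x,\dots,x^h\}$ with

$$\sum_{j=1}^hj^rQ_j(x)=x^r\sum_{j=1}^hj^r\qquad(r=1,\dots,h).$$

Define $\nu_{\ell j}=F_\ell+T_\ell+D_{\ell j}$, where

$$D_{\ell j}=-Q_j\Big(\frac{\alpha_{\ell+1}}{\alpha_\ell}\Big)F_{\ell+1}-Q_j\Big(\frac{\alpha_{\ell-1}}{\alpha_\ell}\Big)T_{\ell-1},$$

and the second term is omitted for $\ell=0$. By Equ. (13), $\|D_{0j}\|_3\le Ce^{-L_1}\le1/12$. For $\ell\ge1$,

$$\|D_{\ell j}\|_{\lambda_\ell}\le Ce^{-L_{\ell+1}}+Ce^{3hL_\ell-L_\ell^4}\le e^{-2L_\ell^3}.$$

Lemma B.1 and Equ. (11) show that $\varphi_{\sigma_\ell}*\exp\nu_{\ell j}$ is positive. Let $\xi_{\ell j}$ and $\xi'_{\ell j}$ have the corresponding centered law, all independently, and let $\psi_{\ell j}$ be given by Equ. (10). These laws are non-Gaussian, because $\nu_{0j}$ has absolutely continuous part $T_0$, and $\nu_{\ell j}$ has an atom at $L_\ell$ for $\ell\ge1$.

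**Tails and non-Gaussianity.** For $\ell\ge1$, the bounds above give

$$\|\nu_{\ell j}-\delta_{\sigma_\ell}\|_0\le2e^{-L_\ell},\qquad\|\nu_{\ell j}-\delta_{\sigma_\ell}\|_{1/2}\le2e^{-L_\ell/2},\qquad\|\nu_{\ell j}\|_1\le5. \tag{14}$$

By the first bound, the uncentered law is within $Ce^{-L_\ell}$ in TV of the law of $\sigma_\ell(\mathsf G+\Pi)$. Here $\mathsf G\sim N(0,1)$ and $\Pi\sim\operatorname{Poisson}(1)$ are independent. By the second bound, its mean and variance are $\sigma_\ell$ and $2\sigma_\ell^2$ up to errors $O(e^{-L_\ell/2})$. These errors are negligible because $\sigma_\ell^2\ge1/L_\ell$.

The standardized sources $E_{\ell j}$ therefore converge in law to the non-Gaussian variable $(\mathsf G+\Pi-1)/\sqrt2$. Since each is non-Gaussian, $\inf\operatorname{ng}(E_{\ell j})>0$.

The same comparison gives $\mathbb P(|E_{\ell j}|>y)\le Ce^{-y}$ for $y\le L_\ell$. The third bound in Equ. (14) gives $\mathbb Ee^{\pm\xi_{\ell j}}\le C$. For $y\ge L_\ell$, it follows that

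$$\mathbb P(|E_{\ell j}|>y)\le Ce^{-\sigma_\ell y}\le Ce^{-y\eta(y)}.$$

The finitely many sources at level zero have variance at least one and $\mathbb Ee^{|\xi_{0j}|}<\infty$. Thus the whole family has profile $\eta$.

**Flatness.** Define, up to standardization,

$$U=\sum_{\ell,j}\sqrt{j\alpha_\ell}\,(\xi_{\ell j}-\xi'_{\ell j}),\qquad V=\sum_{\ell,j}(\xi_{\ell j}+\xi'_{\ell j}). \tag{15}$$

Each level uses $k$ sources. Both series converge in every $L^q$ by the Marcinkiewicz–Zygmund inequality. Their joint characteristic function is $e^{\Psi}$, where

$$\Psi(s,t)=\sum_{\ell,j}\sum_\pm\psi_{\ell j}\big(t\pm\sqrt{j\alpha_\ell}\,s\big).$$

Equ. (14) and the decay of $\alpha_\ell$ justify termwise differentiation in $s$. Odd derivatives vanish at $s=0$, and

$$\partial_s^{2r}\Psi(0,t)=\text{const}+2\int(ix)^{2r}e^{itx}\,\Gamma_r(dx),\qquad\Gamma_r=\sum_{\ell,j}(j\alpha_\ell)^r\nu_{\ell j}.$$

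For $1\le r\le h$, the definition of $Q_j$ gives an absolutely convergent telescoping sum:

$$\Gamma_r=\Big(\sum_jj^r\Big)\sum_{\ell\ge0}\big(\alpha_\ell^rF_\ell-\alpha_{\ell+1}^rF_{\ell+1}+\alpha_\ell^rT_\ell-\alpha_{\ell-1}^rT_{\ell-1}\big)=0.$$

The first $k$ derivatives of $\Psi$ in $s$ at $s=0$ thus do not depend on $t$. Hence $\mathbb E[U^re^{itV}]=\mathbb EU^r\,\mathbb Ee^{itV}$ for all real $t$ and all $r\le k$. Uniqueness of Fourier transforms gives $k$-flatness.

**Dependence.** If $U$ and $V$ were independent, every $\partial_s^{2r}\Psi(0,t)$ with $r\ge1$ would be constant. Since $\Gamma_r$ is a measure on $(0,\infty)$, it would vanish for every $r$. But $h^{-r}\Gamma_r\to\nu_{0h}\neq0$ as $r\to\infty$. □

*Proof of Corollary 4.3.* For $h=1$, the identity $\Gamma_1=0$ says that $\sum_\ell\alpha_\ell\psi_{\ell1}(t)=-\frac12t^2\sum_\ell\alpha_\ell\sigma_\ell^2$. Rescale the exponents. □

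## C Proofs for Finite Models and Testing

*Proof of the left inequality in Theorem 3.1.* Use Appendix B with $\eta(y)=1/\log(e+y)$, so that $\sigma_\ell\le1/\operatorname{tow}(\ell-1)$ for $\ell\ge1$. Let $J=\lfloor m/k\rfloor$, and let $(U_J,V_J)$ retain the levels $\ell<J$ in Equ. (15).

Its variances are bounded above and below, and each of its moments is bounded, uniformly in $J$. After standardization it belongs to $\mathcal A_m$ for small $\tau$ and large $B$, because the fixed source $E_{01}$ is shared.

The vector $(\xi_{01}-\xi'_{01},\,\xi_{01}+\xi'_{01})$ has a density with integrable gradient. Translating $(U_J,V_J)$ by a vector $z$ therefore changes its law by at most $C\|z\|$ in TV. The omitted levels are independent of $(U_J,V_J)$ and have total variance at most $C\sum_{\ell\ge J}\sigma_\ell^2$. Hence

$$\operatorname{TV}\big((U_J,V_J),(U,V)\big)\le\epsilon_J:=C/\operatorname{tow}(J-1). \tag{16}$$

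Rescale both pairs by the standard deviations of $U_J$ and $V_J$. This preserves Equ. (16) and the flatness of $(U,V)$. A maximal coupling and Cauchy–Schwarz give

$$|\operatorname{Cov}(U_J^r,f(V_J))|\le C\sqrt{\epsilon_J}\qquad(r\le k,\ |f|\le1).$$

Thus $\Delta_k\le C\sqrt{\epsilon_J}$, which proves the inequality. The properties in part (b) follow from Appendix B and Equ. (16). Since $\operatorname{Cov}(U_J,V_J)=0$, the same bound holds for $\|\mathcal L\|$ with $\mathbf X=U_J$ and any bounded kernel. □

*Proof of Theorem 4.2.* Take $h=1$ in Appendix B and drop the index $j$. Put $\beta_\ell=\sqrt{\alpha_\ell}$ and $\chi_\ell(t)=\psi_\ell(t)+\psi_\ell(-t)$. Then $\sum_{\ell\ge0}\alpha_\ell\chi_\ell$ is quadratic. The symmetric laws with characteristic functions $e^{\chi_\ell}$ have profile $\eta$, by the argument following Equ. (14). We replace $\chi_0$ by

$$\chi_*(t)=\chi_0(t)-t^2/2-\Theta(t),\qquad\Theta(t)=\sum_{\ell\ge1}\beta_\ell^{-2}\chi_\ell(\beta_\ell t).$$

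We first show that $e^{\chi_*}$ is a characteristic function. By Equ. (14), $\Theta$ is holomorphic on $|\operatorname{Im}t|\le4$ and satisfies $|\Theta(t)|\le\kappa|t|^2$ there, with $\kappa=C\sum_{\ell\ge1}\sigma_\ell^2$. Note that $\kappa\to0$ as $L_1\to\infty$. Let $q$ be the inverse Fourier transform of $e^{-t^2/2-\Theta(t)}$. It is real, and shifting the contour gives $|q(x)-\varphi_1(x)|\le C\kappa e^{-4|x|}$.

Let $g$ be the density with characteristic function $e^{\chi_0}$. By Lemma B.1(a) and Equ. (11), the density of $\xi_0$ is $(9,3)$-robust. The even function $g$ inherits this property, so $g(x-y)\le9e^{3|y|}g(x)$ for all real $x,y$. Consequently $cg\le g*\varphi_1\le Cg$ and $|g*(q-\varphi_1)|\le C\kappa g$, with absolute constants. For large $L_1$, the function $g*q$ is therefore a positive density comparable to $g$. Its characteristic function is $e^{\chi_*}$, and it has profile $\eta$.

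Use two sources with this law and loadings $(\pm1,1)$. For each $\ell\ge1$, use four sources with characteristic function $e^{\chi_\ell}$ and loadings $(\pm\beta_\ell,1)$ and $(1,\pm\beta_\ell)$. The joint log-characteristic function $\Psi(s,t)$ is symmetric in its arguments and even in each. Direct differentiation gives

$$\partial_s^2\Psi(0,t)=2\sum_{\ell\ge0}\alpha_\ell\chi_\ell''(t)-2,$$

$$\partial_s^4\Psi(0,t)=2\sum_{\ell\ge1}(1-\alpha_\ell)\big[\chi_\ell^{(4)}(\beta_\ell t)-\alpha_\ell\chi_\ell^{(4)}(t)\big].$$

The first expression is constant, so the pair is 2-flat in both directions.

The second is the Fourier transform of a finite signed measure. Since $\beta_\ell L_{\ell+1}<1$, the only term with an atom at $L_1$ is the one containing $\chi_1^{(4)}(t)$. The expression is thus nonconstant, and the pair is dependent. Similarly, the atom of $\nu_0$ at $L_1$ survives in $\chi_*^{(4)}$, so the new source is non-Gaussian.

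Each level has at most four sources. Truncating as in the previous proof gives height at least $m/4-C$. □

*Proof of Theorem 5.1.* The rescaled pairs in Equ. (16) belong to $\mathcal A_m$ and $\mathcal N_k$, respectively. Their $n$-fold products are within $n\epsilon_J$ in TV. Both errors can be at most $1/3$ only if $n\ge1/(3\epsilon_J)$, which gives the lower bound.

For the upper bound, let $\widehat\Delta_2$ be the response of the empirical law. Each empirical covariance in it has expected error at most $3\sqrt{\mathbb EU^{2r}/n}$. Thus $\mathbb E|\widehat\Delta_2-\Delta_2|\le C/\sqrt n$ on both classes. Appendix A shows that $\Delta_2\ge\gamma:=1/H_{\lfloor m/2\rfloor+1}$ on $\mathcal A_m$, whereas $\Delta_2=0$ on $\mathcal N_k$. By Markov's inequality, rejecting when $\widehat\Delta_2>\gamma/2$ succeeds for $n\ge C\gamma^{-2}$. Now apply Equ. (9). □

*Proof of Corollary 5.2.* Take $p$ independent copies of the pair in Equ. (15), with $k=2$ and $\eta(y)=1/\log(e+y)$. Let $P_\infty$ be the law of

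$$\mathbf X=(U^{(1)},\dots,U^{(p)}),\qquad Z=V^{(1)}+\dots+V^{(p)}.$$

Then $\mathbb E[\mathbf X\mid Z]=0$ and $\mathbb E[\mathbf X\mathbf X^\top\mid Z]$ is constant, so $\mathcal L=0$.

Let $P_n$ retain $J=\log^*n+2$ levels in each copy. Under $P_n$ the cross-covariance vanishes, and every nonzero $w^\top\mathbf X$ shares a non-Gaussian source with $Z$. The Darmois–Skitovich theorem gives $\Omega_{Z;\mathbf X}=\{0\}$. Hence GIN fails and TIN equals $p$.

By Equ. (16), $n\operatorname{TV}(P_n,P_\infty)\le Cpne^{-n}\to0$, which proves (a) and (b). Under $P_\infty$, the variable $U^{(1)}$ depends on $Z$, because the characteristic functions of the other $V^{(i)}$ have no zeros. Gaussian-kernel HSIC is therefore positive at $P_\infty$. It is continuous in TV, which proves (c).## D Related Work

**Low-order inference with latent variables.** The closest works are Li et al. (2026) and Anonymous (2027). They treat finitely many sources and give no lower bound on the response over a class of models. Other approaches to latent structure use overcomplete independent component analysis (Dai et al., 2026) or cumulants whose order grows with the number of confounders (Cai & Hara, 2026). Our lower bounds concern conditional moments of a fixed order and do not apply to those methods.

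**Characterizations of the normal law.** The passage from constant regression and conditional variance to Equ. (2) is classical (Kagan et al., 1973). So is the strategy, going back to Cramér, of excluding complex zeros and then bounding growth. Ibragimov (2013) studies fully independent infinite linear forms under a boundedness condition on the coefficient ratios. Theorem 4.1 assumes only flatness and places no condition on these ratios. We know of no earlier determination of its tail threshold.

**Stability and sample complexity.** Sapogov's logarithmic stability of Cramér's theorem is the one-scale precedent for Proposition A.1; see Bobkov et al. (2016). Gabovich (1981) studies stability of the Darmois–Skitovich theorem. Goyal et al. (2014) give sample bounds using Fourier-weighted cumulants under rank conditions. Xiao et al. (2026) study identifiable overcomplete models that are hard to estimate, also using zeros of characteristic functions. Tower-type or iterated-logarithm behavior is known in graph regularity (Gowers, 1997) and private learning (Alon et al., 2019). We know of no earlier instance in independence testing.

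**Tools.** Deriving tail bounds from a Stein identity follows the approach of Stein's method for concentration (Chatterjee, 2007). The stopping argument for Equ. (8) is due to Hoffmann-Jørgensen (1974), and pigeonholing over widely separated scales is standard in regularity arguments. Laws with signed Lévy measures are called quasi-infinitely divisible (Lindner et al., 2018), and positivity under small negative perturbations of a Lévy measure is a classical theme (Linnik & Ostrovskii, 1977). The contribution of Lemma B.1 is the exponential gap between the perturbation a source tolerates and the correction it requires, which is what allows the cancellation to be iterated.
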